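# Maximum principle for variational problems with an arbitrary bounded transfer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems on a finite interval in which the control acts on the state through a convolution whose transfer function $M$ is only assumed to be bounded. The control set is any compact set. The criterion and the additional differential, integral and isoperimetric terms may be nonlinear, with bounded second derivatives in the state. We prove a pointwise maximum principle for all such problems. It contains explicit contributions from at most countably many delays, and an integral of the second derivative of the Lagrange function. The latter resembles the Itô term of stochastic control, although the problem is deterministic. We also determine the kernels for which the classical principle holds in all these problems: for every direction $d$, zero must be a weak\* limit of translates of $M(\cdot)d$. Finally, suppose that the control is scalar, there are no additional terms, and the criterion is quadratic in the state with a continuous weight vanishing at the endpoints. Then the strict form of the new condition is sufficient for optimality on short intervals.

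## 1. Introduction

Pontryagin's maximum principle [1] was established for ordinary differential equations and has since been carried over to one type of constraint after another. Butkovskii [2] treated integral equations, Halanay [3] systems with lags, and Warga [4] broad classes of functional equations. More recent results cover integral equations with state constraints [5], weakly singular Volterra equations [6] and incommensurate delays in the control [7]. A necessary condition for a particular equation with a Cauchy kernel was obtained in [8].

Tsirlin [9] proposed a single rule in place of these separate derivations. Every constraint adds a term to a Lagrange function $R$, and the unknown functions fall into two groups. At an optimum, $R$ is maximal in the variables of the first group and stationary in those of the second. One of his examples is a linear plant given by its impulse response, $x=k*u$. For the regular kernels admitted in [9], the rule puts $u$ in the first group.

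The natural class of linear time-invariant plants is much wider. It consists of all those with finite energy gain, that is, with a bounded transfer function. On a finite interval it includes the input–output map of every well-posed linear system [10] with finitely many inputs and outputs. The kernel of such a plant need not be a function, or even a measure. A needle variation of length $\delta$ can then produce a response whose energy is of order $\delta$ and is spread over the whole interval. This is as large as the gain from the needle itself, so the usual proofs break down. We know of no maximum principle that covers this class.

In this paper we obtain three results.

1. Theorem 1 gives an explicit pointwise maximum principle for every bounded transfer function and every compact control set. The singular kernel acts on the control. The state may enter all other terms nonlinearly, with bounded second derivatives. There are no pointwise state constraints.
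2. Theorem 2 gives a necessary and sufficient condition on the kernel for the control to belong to the first group in all such problems. For problems without additional terms, the same condition characterizes the kernels for which averaging over the control always preserves the optimal value.
3. Theorem 3 shows that the new principle cannot be improved as a test of optimality on short intervals. This is proved for scalar controls and a class of criteria quadratic in the state. For general criteria we prove necessity only.

The proofs use needles supported on random sets whose spectrum lies almost entirely in prescribed frequency bands. The bands may be arbitrarily sparse. We build these sets from a stopped random walk, each step of which is a noise of much greater bandwidth than the preceding steps.

Several ingredients have precedents. The mean values of Section 2 belong to Wiener's generalized harmonic analysis [11], and their construction resembles that of Tartar's H-measures [12]. Modelling a martingale by widely separated frequencies goes back to Bourgain [13]. Operators that almost annihilate suitable two-valued functions are studied under the name of narrow operators [14]. Quadratic corrections to the maximum condition are known in the control of elliptic coefficients [15] and in Peng's stochastic maximum principle [16]. The multipliers are obtained by Ekeland's method [17]. No theorem of [9] is used in the proofs.

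## 2. Frequency characteristics of a kernel

### 2.1. Mean values over long bands

Write $\hat\phi(\xi)=\int\phi(t)e^{-i\xi t}dt$. Let $k$ be a real $m\times n$ matrix of tempered distributions whose Fourier transform $M$ is a bounded measurable function, and put $\mu=\|M\|_\infty$. The convolution is defined on $L^2(\mathbb R)$ by $\widehat{k*u}=M\hat u$. Norms without a subscript are $L^2$ norms.

A test function is a real function $\phi\in C_c^\infty(\mathbb R)$. For a test function $\phi$, the function
$$M_\phi=\widehat{\phi k}=(2\pi)^{-1}\hat\phi*M$$
is bounded and Lipschitz.

A *sequence of bands* is a sequence of bounded intervals $\Omega_j\subset\mathbb R$ whose lengths tend to infinity. Their positions are arbitrary. We write $\langle\cdot\rangle_j$ for the mean value over $\xi\in\Omega_j$.

**Definition 1.** *A characteristic of $k$ is a family of $m\times m$ matrix measures $\sigma_d$ on $\mathbb R$, $d\in\mathbb R^n$, together with real matrices $A_h$, $h\in\mathbb R$, such that along some sequence of bands*
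$$\operatorname{Re}\big\langle (M_\phi d)(M_\psi d)^*\big\rangle_j\to\int\phi\psi\,d\sigma_d,\qquad \operatorname{Re}\big\langle e^{ih\xi}M\big\rangle_j\to A_h \tag{1}$$
*for all test functions $\phi,\psi$, all $d$ and all $h$.*

The measure $\sigma_d$ describes how the energy of a broadband input in the direction $d$ is distributed over delays. The matrix $A_h$ describes the part of the input that reappears undistorted after the delay $h$. A kernel may have many characteristics.

**Lemma 1.** *Every sequence of bands has a subsequence that defines a characteristic. For every characteristic, $\sigma_d$ is symmetric, nonnegative definite and quadratic in $d$, and*
$$\operatorname{tr}\sigma_d(\mathbb R)\le\mu^2|d|^2,\qquad \Gamma_h(d):=\sigma_d(\{h\})-(A_hd)(A_hd)^T\ge0. \tag{2}$$

The proof is given in the Appendix.

Put $\bar\sigma=\sum_i\operatorname{tr}\sigma_{e_i}$, where $e_i$ are the coordinate vectors. Then $\operatorname{tr}\sigma_d\le|d|^2\bar\sigma$. In particular, $A_h$ and $\Gamma_h$ vanish unless $h$ is one of the at most countably many atoms of $\bar\sigma$. We denote the nonatomic part of $\sigma_d$ by $\sigma_d^c$.

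### 2.2. Distribution of the response at a delay

Two measures $\nu_0,\nu_1$ on $(0,\infty)$, independent of the kernel, are defined by
$$\int e^{-q^2\theta/2}\nu_1(d\theta)=\frac q{\sinh q},\qquad \int\big(1-e^{-q^2\theta/2}\big)\nu_0(d\theta)=q\coth q-1. \tag{3}$$
Thus $\nu_1$ is a probability measure, $\int\theta\,d\nu_1=1/3$ and $\int\theta\,d\nu_0=2/3$.

They come from Brownian excursions [18]. Let a Brownian motion $B$ start at $p\in(0,1)$ and leave $(0,1)$ at the time $\theta$ through the point $\iota\in\{0,1\}$. Then $\mathbb P(\iota=1)=p$ and $\mathbb E\theta=p(1-p)$. If $F_0,F_1$ are continuous on $(0,\infty)$ and $|F_i(\theta)|\le C(i+\theta)$, then
$$\lim_{p\to0}\frac1p\,\mathbb E F_\iota(\theta)=\int F_0\,d\nu_0+\int F_1\,d\nu_1. \tag{4}$$

Indeed, $\mathbb E[e^{-q^2\theta/2};\iota=1]=\sinh pq/\sinh q$, and for $\iota=0$ the same formula holds with $1-p$ in place of $p$. Consider the finite measures $p^{-1}(i+\theta)\mathbb P(d\theta,\iota=i)$. These two formulas and their derivatives in $q^2$ show that the Laplace transforms of the measures converge, for all $q\ge0$, to those of $(i+\theta)\nu_i$. Hence the measures converge weakly, which is (4).

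**Definition 2.** *Fix a characteristic and a vector $d$. For $i=0,1$, the measure $\Pi_h^i$ on $\mathbb R^m$ is the mixture, with respect to $\nu_i(d\theta)$, of the normal distributions with mean $iA_hd$ and covariance $\theta\,\Gamma_h(d)$.*

The measure $\Pi^0_h$ has infinite mass and will only be applied to functions bounded by $C|z|^2$. By (2) and (3),
$$\int zz^T(\Pi_h^0+\Pi_h^1)(dz)=\sigma_d(\{h\}). \tag{5}$$
If $\Gamma_h(d)=0$, then $\Pi^1_h$ is the unit mass at $A_hd$, and $\Pi^0_h$ contributes nothing.

## 3. Canonical form of the problem and optimality conditions

### 3.1. The problem and its Lagrange function

Let $Ku$ be the restriction to $[0,T]$ of $k*u$, where $u$ is extended by zero outside $[0,T]$. We consider the problem
$$I=\int_0^Tf_0(t,x(t),u(t))\,dt\to\max \tag{6}$$
subject to
$$J_1(\tau)=(Ku)(\tau)+\int_0^Tf_1(t,x(t),u(t),\tau)\,dt-x(\tau)=0\quad\text{for a.e. }\tau\in[0,T], \tag{7}$$
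$$J_2=\int_0^Tf_2(t,x(t),u(t))\,dt=0\in\mathbb R^l. \tag{8}$$
Here $x\in L^2([0,T],\mathbb R^m)$, and the control $u$ is measurable with values in a compact set $V\subset\mathbb R^n$.

We regard $f=(f_0,f_1,f_2)$ as a function of $(t,x,u)$ with values in the Hilbert space $\mathcal H=\mathbb R\times L^2([0,T],\mathbb R^m)\times\mathbb R^l$. The following assumptions are in force throughout:

- $f$ is measurable in $t$, and $f,f_x,f_{xx}$ are continuous in $(x,u)$;
- $f(t,0,u)$, $f_x(t,0,u)$ and $f_{xx}(t,x,u)$ are bounded.

As in [9], differential and Volterra equations are included by putting a step function of $\tau-t$ into $f_1$. Fixed terminal values for differential equations have the form (8). A convolution $k*g(u)$ with continuous $g$ is included by replacing $V$ with the graph of $g$. We call the problem *free* if $f_1=0$ and (8) is absent.

For a multiplier $\Lambda=(\lambda_0,\lambda,\lambda_2)\in\mathcal H$, the Lagrange function is
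$$R(t,x,u)=\lambda_0f_0+\int_0^T\lambda(\tau)\cdot f_1(t,x,u,\tau)\,d\tau+\lambda_2\cdot f_2+(K^*\lambda)(t)\cdot u-\lambda(t)\cdot x. \tag{9}$$
Suppose that along a pair $(x^*,u^*)$ it satisfies
$$R_x(t,x^*(t),u^*(t))=0\quad\text{for a.e. }t. \tag{10}$$
Put
$$\begin{gathered}D(s,z,v)=R(s,x^*(s)+z,v)-R(s,x^*(s),u^*(s)),\\ D(s,z)=D(s,z,u^*(s)),\qquad Q(s)=R_{xx}(s,x^*(s),u^*(s)).\end{gathered} \tag{11}$$
We use Borel versions of these functions and set them equal to zero for $s\notin[0,T]$.

Given a characteristic, a time $t$ and a value $v\in V$, take $d=v-u^*(t)$ in Definition 2 and define
$$\begin{aligned}W(t,v)={}&\int D(t,z,v)\,\Pi_0^1(dz)+\int D(t,z)\,\Pi_0^0(dz)\\&+\sum_{h\ne0}\int D(t+h,z)\,(\Pi_h^0+\Pi_h^1)(dz)\\&+\frac12\int\operatorname{tr}\big[Q(t+h)\,\sigma_d^c(dh)\big].\end{aligned} \tag{12}$$
The three lines account for the immediate response to a needle, its echoes, and its scattered part. Since $|D(s,z)|\le C|z|^2$, they converge absolutely by (5), and $W$ is continuous in $v$. By Fubini's theorem, changing the functions (11) on a null set of times changes $W$ only on a null set of times.

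### 3.2. Optimality conditions

The main step is to compute what needle variations can achieve. For $v\in V$ and a measurable set $E\subset[0,T]$, let $u_E=v$ on $E$ and $u_E=u^*$ elsewhere. Put
$$S(E)=\int_0^TD\big(s,K(u_E-u^*)(s),u_E(s)\big)\,ds.$$

**Lemma 2.** *Let $x^*\in L^2$, let $u^*$ be a control, and let $R$ satisfy (10). The function $\lambda$ in the last two terms of (9) may here be replaced by any element of $L^2$. Fix $v\in V$ and $\varepsilon\ge0$. Suppose that for almost every $t$*
$$\sup_{E\subset[t,t+\delta]}\big(S(E)-\varepsilon|E|\big)=o(\delta)\qquad(\delta\to0).$$
*Then, for every characteristic, $W(t,v)\le\varepsilon$ for almost every $t$.*

**Theorem 1 (maximum principle for a bounded transfer function).** *Let $M$ be bounded, let the assumptions of Section 3.1 hold, and let $(x^*,u^*)$ solve the problem (6)–(8). Then there is a nonzero multiplier $\Lambda\in\mathcal H$ with $\lambda_0\ge0$ such that:*

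1. *the stationarity condition (10) holds;*
2. *for every characteristic of $k$ and almost every $t\in[0,T]$,*
$$\max_{v\in V}W(t,v)=W(t,u^*(t))=0. \tag{13}$$

One multiplier serves all characteristics, although the exceptional null set may depend on the characteristic. By Lemma 1, at least one characteristic always exists. In a free problem (10) reads $\lambda=\lambda_0f_{0x}$, so we can take $\lambda_0=1$.

The proofs of Lemma 2 and Theorem 1 are given in the Appendix.

## 4. Classical and corrected maximum principles

### 4.1. Variables of the first group

The classical maximum condition is
$$R(t,x^*(t),u^*(t))=\max_{v\in V}R(t,x^*(t),v)\quad\text{for a.e. }t. \tag{14}$$
In [9] it is approached through the averaged problem, in which $u(t)$ is replaced by a measurable family of probability measures $\gamma_t$ on $V$. For a free problem, the averaged problem is
$$\int_0^T\!\!\int_Vf_0(t,K\bar u(t),v)\,\gamma_t(dv)\,dt\to\max,\qquad \bar u(t)=\int_Vv\,\gamma_t(dv). \tag{15}$$

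**Theorem 2 (criterion for the first group).** *For a bounded transfer function $M$, the following are equivalent.*

(a) *For every $d\in\mathbb R^n$, zero lies in the weak\* closure in $L^\infty(\mathbb R)$ of the translates $M(\xi+\cdot)d$, $\xi\in\mathbb R$.*

(b) *For every $d\in\mathbb R^n$, some characteristic has $\sigma_d=0$.*

(c) *For every $T$, every solution of every problem (6)–(8) with this kernel satisfies (10) and (14) with a nonzero multiplier, $\lambda_0\ge0$.*

(d) *For every $T$, every free problem with this kernel has the same supremum as its averaged problem (15).*

*If (a) fails, then (c) and (d) both fail for a free problem with three control values and a smooth criterion quadratic in $(x,u)$.*

Condition (a) is far weaker than decay of $M$. For example, let $M=0$ on the intervals $\pm[2^j,2^j+j]$, $j\ge1$, and $M=1$ elsewhere. This plant reproduces a needle on an interval of length $\delta$ with an error of energy $o(\delta)$, so ordinary needles cannot distinguish it from the identity. Nevertheless (a) holds, and so does (14).

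### 4.2. Exactness for quadratic criteria

Consider a free problem with a scalar control and
$$f_0=\tfrac12x^TQ(t)x+b(t)\cdot x+g(t,u), \tag{16}$$
where $Q$ is continuous and symmetric, and $Q(0)=Q(T)=0$. No sign is imposed on $Q$. For a control $u^*$, put
$$H(t,v)=g(t,v)+v\,K^*(QKu^*+b)(t),\qquad P(t)=\sup\int\operatorname{tr}\big[Q(t+h)\,\sigma_1(dh)\big].$$
The supremum is over all characteristics, and $\sigma_1$ is $\sigma_d$ for $d=1$. By (5), the conditions (13) together become
$$H(t,v)-H(t,u^*(t))+\tfrac12P(t)\big(v-u^*(t)\big)^2\le0\quad\text{for a.e. }t\text{ and all }v\in V. \tag{17}$$

**Theorem 3 (exactness of the correction).** *In this setting, (17) holds if and only if for every $\eta>0$ there is $\delta>0$ such that*
$$I(u)\le I(u^*)+\eta\|u-u^*\|^2$$
*for all controls $u$ equal to $u^*$ outside some interval of length $\delta$.*

*If (17) holds with $P+\eta$ in place of $P$ for some $\eta>0$, then for sufficiently small $\delta$ all such controls satisfy $I(u)\le I(u^*)-\frac\eta4\|u-u^*\|^2$.*

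Theorems 2 and 3 are proved in the Appendix.

### 4.3. Examples

**Measure kernels.** Let $k$ be a finite measure. The mean value of $e^{i\xi s}$ over long bands tends to zero for $s\ne0$. Hence the characteristic is unique:
$$A_h=k(\{h\}),\qquad \sigma_d=\sum_h(A_hd)(A_hd)^T\delta_h,\qquad\Gamma_h=0.$$
Theorem 1 becomes the familiar principle for control delays. By Theorem 2, the classical condition holds in all problems exactly when $k$ has no atoms. This includes the Cantor measure, whose transform does not decay.

**The Cauchy kernel.** For $k=\mathrm{p.v.}\,1/(\pi t)$ we have $M=-i\operatorname{sgn}\xi$, so $A_h=0$ and $\sigma_d=d^2\delta_0$. Fourier inversion in (3) gives row 3 of Table 1. The two densities agree with the Stein–Weiss distribution of the Hilbert transform of an indicator function [19].

**A dispersive plant without echoes.** Let $\chi\ne0$ be a test function supported in $(0,\infty)$, and let $\alpha/\pi$ be irrational. Consider the causal kernel
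$$k(t)=2\chi(t)\sum_{l\ge1}\cos(lt+\alpha l^2). \tag{18}$$
Series of this kind occur in the Talbot effect [20]. We have $M_\phi(\xi)=\sum_lc_l\widehat{\phi\chi}(\xi-l)$, where $c_0=0$ and $c_l=e^{i\alpha l|l|}$ otherwise. The same formula with $\phi=1$ shows that $M$ is bounded. For any band $\Omega$,
$$\int_\Omega M_\phi\overline{M_\psi}\,d\xi=\sum_r\Big(\sum_{l\in\Omega}c_{l+r}\bar c_l\Big)\int\widehat{\phi\chi}(\xi-r)\overline{\widehat{\psi\chi}(\xi)}\,d\xi+O(1).$$
For fixed $r\ne0$, the inner sum consists of at most two geometric sums with ratios $e^{\pm2i\alpha r}\ne1$ and a bounded number of other terms. It is therefore bounded uniformly in $\Omega$. After division by $|\Omega|$ only $r=0$ survives. The characteristic is unique, with $A_h=0$ and $\sigma_d=2\pi d^2\chi(h)^2dh$.

For every problem (6)–(8) with this kernel, Theorem 1 says that $u^*(t)$ maximizes
$$R(t,x^*(t),v)+\pi\big(v-u^*(t)\big)^2\int_t^T\chi(s-t)^2R_{xx}(s,x^*(s),u^*(s))\,ds \tag{19}$$
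over $v\in V$. This has the form of Peng's condition [16], although the plant contains no noise. By Theorem 2, the second term cannot be omitted.

For instance, take the free problem with $V=\{0,1\}$, $f_0=\frac12Q(t)x^2+c(t)u$, $Q$ as in (16) and $c$ continuous. By Theorem 3, the control $u^*=0$ is optimal on short intervals if the function
$$c(t)+\pi\int_t^T\chi(s-t)^2Q(s)\,ds$$
is negative on $[0,T]$, and it is not if this function is positive somewhere. The classical condition would test the sign of $c$ alone.

**Table 1.** Kernels and their maximum conditions, with $d=v-u^*(t)$.

| No. | Kernel | $W(t,v)$ |
|---|---|---|
| 1 | Integrable function or finite nonatomic measure | $D(t,0,v)$ |
| 2 | Finite measure with atoms $A_h$ | $D(t,A_0d,v)+\sum_{h\ne0}D(t+h,A_hd)$ |
| 3 | $\mathrm{p.v.}\,1/(\pi t)$ | $\frac\pi4\int\Big[\frac{D(t,zd,v)}{\cosh^2(\pi z/2)}+\frac{D(t,zd)}{\sinh^2(\pi z/2)}\Big]dz$ |
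| 4 | Kernel (18) | $D(t,0,v)+\pi d^2\int_t^T\chi(s-t)^2Q(s)\,ds$ |

## APPENDIX

We shall use one estimate repeatedly. For a test function $\phi$ and $\beta\in L^2(\mathbb R,\mathbb C^n)$, the Fourier transform of $\phi\,(k*\beta)-(\phi k)*\beta$ is
$$\frac1{2\pi}\int\hat\phi(\omega)M(\xi-\omega)\big[\hat\beta(\xi-\omega)-\hat\beta(\xi)\big]d\omega.$$
Minkowski's inequality gives
$$\|\phi\,(k*\beta)-(\phi k)*\beta\|\le\frac\mu{2\pi}\int|\hat\phi(\omega)|\,\|(e^{i\omega t}-1)\beta\|\,d\omega. \tag{A1}$$
If $\beta$ is supported in $[-\delta,\delta]$, the right side is at most $C_\phi\delta\|\beta\|$.

### Proof of Lemma 1

Define $\beta_j$ by $\hat\beta_j=(2\pi/|\Omega_j|)^{1/2}1_{\Omega_j}$. Then $\|\beta_j\|=1$ and $\|(e^{i\omega t}-1)\beta_j\|^2\le2|\omega|/|\Omega_j|$.

Put $w_j=k*(\beta_jd)$. The measures $\operatorname{Re}(w_jw_j^*)\,ds$ are symmetric, nonnegative definite and quadratic in $d$. Their total trace is at most $\mu^2|d|^2$. Along a subsequence they converge vaguely, for all $d$, to measures $\sigma_d$ with the same properties. By (A1) and Plancherel's theorem,
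$$\int\phi\psi\,w_jw_j^*\,ds-\big\langle(M_\phi d)(M_\psi d)^*\big\rangle_j\to0.$$
This gives the first limit in (1).

A fixed shift of a band changes the mean value of a bounded function by $o(1)$. Since $M_\phi=(2\pi)^{-1}\hat\phi*M$, it follows that
$$\langle e^{ih\xi}M_\phi\rangle_j=\phi(h)\langle e^{ih\xi}M\rangle_j+o(1). \tag{A2}$$
Write $A_h^j=\operatorname{Re}\langle e^{ih\xi}M\rangle_j$. Apply the Cauchy–Schwarz inequality in (A2), and then shrink the support of $\phi$ to $h$, keeping $0\le\phi\le\phi(h)=1$. For every real vector $e$ we obtain
$$\limsup_j\,(e\cdot A^j_hd)^2\le e^T\sigma_d(\{h\})e.$$
Thus $A_h^j\to0$ except at countably many $h$. A diagonal subsequence makes $A_h^j$ converge at those points too, and (2) follows. Starting from a sequence that already defines a characteristic, we see that every characteristic has the stated properties. ∎

### Construction of the needles

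Fix a characteristic and a vector $d$.

*One step.* Replace $\Omega_j$ by an equally spaced grid filling it, with spacing at most $1/j$. In this construction $\langle\cdot\rangle_j$ denotes the mean over the grid. The first limit in (1) and the limit $\operatorname{Re}\langle e^{ih\xi}M_\phi\rangle_j\to\phi(h)A_h$ are unchanged, because the averaged functions are Lipschitz.

If the grid points are $\xi_1,\dots,\xi_N$, put
$$G_j(s)=N^{-1/2}\sum_{i=1}^N(g_i\cos\xi_is+g_i'\sin\xi_is),$$
with independent standard normal coefficients. Each $G_j(s)$ is standard normal.

For a real $\varphi\in L^2(\mathbb R)$, put $Y=k*(\varphi G_jd)$ and $y_\xi=k*(\varphi e^{i\xi\cdot}d)$. For almost every $s$, the pair $(Y(s),G_j(s-h))$ is centered Gaussian, with
$$C(s):=\mathbb E\,Y(s)Y(s)^T=\operatorname{Re}\langle y_\xi(s)y_\xi(s)^*\rangle_j,$$
$$b_h(s):=\mathbb E\,Y(s)G_j(s-h)=\operatorname{Re}\langle e^{-i\xi(s-h)}y_\xi(s)\rangle_j.$$
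We claim that, as $j\to\infty$,
$$C\to\varphi^2*\sigma_d\ \text{ in }L^1(0,T),\qquad b_h\to\varphi(\cdot-h)A_hd\ \text{ in }L^2(0,T). \tag{A3}$$
For a test function $\varphi$ we have $y_\xi(s)=e^{i\xi s}M_{\varphi(s-\cdot)}(\xi)d$, so the convergence is pointwise and bounded. The general case follows by density, since $y_\xi$ is linear in $\varphi$ and $\|y_\xi\|\le\mu|d|\|\varphi\|$.

*The stopped walk.* Take a measurable set $\Delta\subset[0,T]$, numbers $p\in(0,1)$ and $a\in(0,1]$, and an integer $L$. Starting from $U_0=p$, define for $r=1,\dots,L$
$$\varphi_r=a\,1_\Delta\,1_{\{0<U_{r-1}<1\}},\qquad U_r=U_{r-1}+\varphi_rG^r,\qquad Y_r=k*(\varphi_rG^rd).$$
Here $G^r$ is a copy of $G_{j_r}$ independent of the preceding steps.

Conditionally on those steps, $\varphi_r$ is fixed. Let $C_r$ and $b_{r,h}$ be the corresponding conditional covariances. Given a finite set $F\subset\mathbb R$ and $\kappa>0$, formula (A3) and dominated convergence allow us to choose $j_1,\dots,j_L$ successively so that
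$$\mathbb E\int_0^T\Big(|C_r-\varphi_r^2*\sigma_d|+\sum_{h\in F}|b_{r,h}-\varphi_r(\cdot-h)A_hd|^2\Big)ds\le\kappa. \tag{A4}$$
Put
$$X=\sum_rY_r=k*\big((U_L-p)d\big),\qquad E=\{s\in\Delta:U_L(s)>1/2\}.$$

Let $B,\theta,\iota$ be as in Section 2.2. Let $\theta'$ be the smaller of $La^2$ and the first multiple of $a^2$ at which $B\notin(0,1)$. For each $s\in\Delta$, the pair $(U_L(s),\sum_r\varphi_r(s)^2)$ has the law of $(B_{\theta'},\theta')$. Put
$$\rho^2=\mathbb E|\theta-\theta'|=\mathbb E|B_{\theta'}-\iota|^2,\qquad\iota'=1_{\{B_{\theta'}>1/2\}}.$$
We can make $\rho$ arbitrarily small. Indeed, for $a^2=2^{-i}$ the discrete exit times are integrable and decrease to $\theta$, and $L$ can then be taken large. Since $\iota'$ is a point of $\{0,1\}$ nearest to $B_{\theta'}$,
$$\mathbb E|U_L(s)-1_E(s)|^2\le\rho^2\quad(s\in\Delta),\qquad\mathbb E|\iota-\iota'|^2\le4\rho^2. \tag{A5}$$

### Proof of Lemma 2

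The assumptions give
$$D(s,0)=0,\quad D_z(s,0)=0,\quad|D_{zz}|\le C,\quad D(\cdot,0,v)\in L^1,\quad D_z(\cdot,0,v)\in L^2.$$
In particular,
$$|D(s,z,u)-D(s,z',u)|\le\big(|D_z(s,0,u)|+C|z|+C|z'|\big)|z-z'|. \tag{A6}$$
For $\eta=1,\frac12,\frac13,\dots$ put $\omega_\eta(s)=\sup_{|z|\le\eta}|D_{zz}(s,z)-Q(s)|$. These functions are uniformly bounded and tend to zero pointwise as $\eta\to0$. Taylor's formula gives
$$\big|D(s,z)-\tfrac12z^TQ(s)z\big|\le\omega_\eta(s)|z|^2+C\eta^{-2}|z|^4. \tag{A7}$$

Let $\mathcal A$ consist of $0$ and the atoms of $\bar\sigma$. Fix $t\in(0,T)$ at which the hypothesis of the lemma holds and which has the following properties.

- For every $h\in\mathcal A$, the point $t+h$ differs from $0$ and $T$. It is a Lebesgue point of $|D_z(\cdot,0,v)|^2$, and of $D(\cdot,z)$ and $D(\cdot,z,v)$ for all rational $z$.
- The point $t$ is a Lebesgue point of $u^*$, of all the functions $\int\omega_\eta(\cdot+h)\bar\sigma(dh)$, and of $\int\operatorname{tr}[Q(\cdot+h)\sigma^c_d(dh)]$ for every $d$.

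Almost every $t$ qualifies, because the last function is quadratic in $d$.

Set $d=v-u^*(t)$ and $q_c=\int\operatorname{tr}[Q(t+h)\sigma_d^c(dh)]$. Use the construction above with $\Delta=[t,t+\delta]$, $\kappa=\delta^2$, $\rho\le p$, and a finite set $F\subset\mathcal A$ containing $0$.

Below, $C$ does not depend on $p,a,L,F,\eta,\delta$, while $C_L$ may depend on $L$. The symbol $o(\cdot)$ refers to $\delta\to0$ with the other parameters fixed. We write $\|\cdot\|_*$ for the $L^2$ norm in time and probability together.

*Step 1: replacing the needle by the walk.* By (A5) and the choice of $t$,
$$\|K(u_E-u^*)-X\|_*\le(Cp+o(1))\sqrt\delta.$$
Also $\mathbb E\theta'\le2p$ and $\mathbb P(\iota'=1)\le Cp$. Hence
$$\|X\|_*+\|D_z(\cdot,0,u_E)\|_*\le C\sqrt{p\delta}.$$
Apply the hypothesis to the random set $E$, take expectations, and use (A6). We obtain
$$\frac1\delta\,\mathbb E\int_0^TD(s,X,u_E)\,ds\le\varepsilon\,\mathbb P(\iota'=1)+Cp^{3/2}+o(1). \tag{A8}$$
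For small $\delta$ the intervals $\Delta+h$, $h\in F$, are disjoint, and each lies inside or outside $[0,T]$. We compute the left side of (A8) on these intervals and on the remaining set $Z\subset[0,T]$.

*Step 2: the intervals $\Delta+h$.* Intervals outside $[0,T]$ contribute zero. Otherwise fix $s\in\Delta+h$ and put $g_r=G^r(s-h)$. Gaussian regression gives
$$Y_r(s)=b_{r,h}(s)g_r+\big(C_r(s)-b_{r,h}(s)b_{r,h}(s)^T\big)^{1/2}\zeta_r,$$
where $(g_r,\zeta_r)$ is standard normal in $\mathbb R^{1+m}$ and independent of the preceding steps. If the matrix is singular, $\zeta_r$ is completed by auxiliary independent normal variables. Define
$$\tilde X(s)=\sum_r\varphi_r(s-h)\big(g_rA_hd+\Gamma_h(d)^{1/2}\zeta_r\big).$$

On $\Delta+h$, the matrix $\varphi_r^2*\sigma_d$ differs from $\varphi_r(\cdot-h)^2\sigma_d(\{h\})$ by at most
$$C\bar\sigma\big([h-\delta,h+\delta]\setminus\{h\}\big)=o(1).$$
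For nonnegative definite matrices, the Powers–Størmer inequality [21] states that $\operatorname{tr}(N_1^{1/2}-N_2^{1/2})^2\le\operatorname{tr}|N_1-N_2|$. Together with (A4), these two facts give
$$\mathbb E\int_{\Delta+h}|X-\tilde X|^2ds=o(\delta).$$
By (A6), replacing $X$ with $\tilde X$ changes the expected integral by $o(\delta)$.

The number $\varphi_r(s-h)$ depends only on $g_1,\dots,g_{r-1}$. Therefore $(\tilde X(s),1_E(s-h))$ has the same law for all such $s$, namely that of $(z_h',\iota')$, where
$$z'_h=(B_{\theta'}-p)A_hd+\Gamma_h(d)^{1/2}\tilde B_{\theta'}$$
and $\tilde B$ is an independent $m$-dimensional Brownian motion starting at zero.

For $i=0,1$ write $D_h(z,i)=D(t+h,z)$, with the single exception $D_0(z,1)=D(t,z,v)$. By the choice of $t$ and (A6), the mean values of $D(\cdot,z)$ and $D(\cdot,z,v)$ over $\Delta+h$ converge to their values at $t+h$ for every $z$. They are bounded by $C(1+|z|^2)$. Dominated convergence gives
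$$\frac1\delta\,\mathbb E\int_{\Delta+h}D(s,X,u_E)\,ds\to\mathbb E\,D_h(z'_h,\iota'). \tag{A9}$$

*Step 3: the set $Z$.* Here $u_E=u^*$. Let $\sigma'$ be the restriction of $\sigma_d$ to $\mathbb R\setminus F$. Put $e(s)=\operatorname{tr}\sigma'(s-\Delta)$ and $\alpha_F=\bar\sigma(\mathcal A\setminus F)$. Then
$$\int e\,ds\le C\delta,\qquad\sup e\le C\alpha_F+o(1),\qquad\int_{\Delta+h}e\,ds=o(\delta)\quad(h\in F). \tag{A10}$$

On $Z$ we have $\varphi_r^2*\sigma_d=\varphi_r^2*\sigma'$. Write $Y_r(s)=C_r(s)^{1/2}\zeta_r$, with $\zeta_r$ standard normal and independent of the preceding steps, and put
$$\tilde X(s)=\sum_r\big((\varphi_r^2*\sigma')(s)\big)^{1/2}\zeta_r.$$
As in Step 2, we may replace $X$ by $\tilde X$ at a cost $o(\delta)$. Orthogonality of the increments and Minkowski's inequality give, respectively,
$$\mathbb E\,\tilde X(s)\tilde X(s)^T=\mathbb E\theta'\cdot\sigma'(s-\Delta),\qquad\mathbb E|\tilde X(s)|^4\le C_Le(s)^2.$$

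Insert these relations into (A7), and use (A10) and the identity
$$\int\operatorname{tr}[Q(s)\sigma'(s-\Delta)]\,ds=\int_\Delta\int\operatorname{tr}[Q(s+h)\sigma'(dh)]\,ds.$$
The same identity applies with $\omega_\eta$ in place of $Q$, and $\sigma'-\sigma_d^c$ has total mass at most $C\alpha_F$. By the choice of $t$,
$$\Big|\frac1\delta\,\mathbb E\int_ZD(s,X)\,ds-\frac{\mathbb E\theta'}2q_c\Big|\le C\int\omega_\eta(t+h)\,\bar\sigma(dh)+C_L\eta^{-2}\alpha_F+o(1). \tag{A11}$$

*Step 4: passage to the limit.* Combine (A8), (A9) and (A11). First let $\delta\to0$, then let $F$ increase to $\mathcal A$, and then let $\eta\to0$. For $h\ne0$ we have $\mathbb E|D_h(z'_h,\iota')|\le Cp\,\bar\sigma(\{h\})$. This bound justifies the passage to the infinite sum and the termwise limits below. We obtain
$$\sum_{h\in\mathcal A}\mathbb E\,D_h(z'_h,\iota')+\frac{\mathbb E\theta'}2q_c\le\varepsilon\,\mathbb P(\iota'=1)+Cp^{3/2}.$$

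Now let $\rho\to0$ with $p$ fixed. Then $(z'_h,\iota')\to(z_h-pA_hd,\iota)$ in mean square, where $z_h=\iota A_hd+\Gamma_h(d)^{1/2}\tilde B_\theta$. The expectations converge because $D_h$ is continuous with at most quadratic growth. By (A6) and (2), deleting the shifts $pA_hd$ changes the sum by at most $Cp^{3/2}$. Hence
$$\sum_{h\in\mathcal A}\frac1p\,\mathbb E\,D_h(z_h,\iota)+\frac{1-p}2q_c\le\varepsilon+C\sqrt p.$$
Given $(\iota,\theta)$, the vector $z_h$ is normal with mean $\iota A_hd$ and covariance $\theta\Gamma_h(d)$. Letting $p\to0$ and applying (4), we get $W(t,v)\le\varepsilon$. ∎

### Proof of Theorem 1

Put $y=x-Ku$. The pairs $(y,u)$, with $y\in L^2$ and $u$ a control, form a complete metric space under
$$\operatorname{dist}\big((y,u),(y',u')\big)=\|y-y'\|+|\{u\ne u'\}|.$$
On this space the map
$$\mathcal F(y,u)=(I,J_1,J_2)=\int_0^Tf(t,y+Ku,u)\,dt-(0,y,0)$$
is continuous into $\mathcal H$.

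Let $I^*$ be the optimal value. Let $\Phi(y,u)$ be the distance from $\mathcal F(y,u)$ to the ray $[I^*+\varepsilon^2,\infty)\times\{0\}\times\{0\}$. It is everywhere positive and equals $\varepsilon^2$ at the optimal pair. By Ekeland's principle [17], there is a pair $(y_\varepsilon,u_\varepsilon)$ within distance $\varepsilon$ of the optimal pair that minimizes $\Phi+\varepsilon\operatorname{dist}(\cdot,(y_\varepsilon,u_\varepsilon))$.

Put $x_\varepsilon=y_\varepsilon+Ku_\varepsilon$ and $\Phi_\varepsilon=\Phi(y_\varepsilon,u_\varepsilon)$. Let $\Lambda_\varepsilon=(\lambda_{0\varepsilon},\lambda_\varepsilon,\lambda_{2\varepsilon})$ be the unit vector pointing from $\mathcal F(y_\varepsilon,u_\varepsilon)$ to the nearest point of the ray. Then $\lambda_{0\varepsilon}\ge0$. If $w=\mathcal F(y,u)-\mathcal F(y_\varepsilon,u_\varepsilon)$, then
$$\Phi(y,u)\le|\Phi_\varepsilon\Lambda_\varepsilon-w|\le\Phi_\varepsilon-\Lambda_\varepsilon\cdot w+\frac{|w|^2}{2\Phi_\varepsilon}.$$
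Consequently,
$$\Lambda_\varepsilon\cdot w\le\varepsilon\operatorname{dist}\big((y,u),(y_\varepsilon,u_\varepsilon)\big)+\frac{|w|^2}{2\Phi_\varepsilon}. \tag{A12}$$

*Variation of $y$.* Put $\tilde\lambda_\varepsilon(t)=\Lambda_\varepsilon\cdot f_x(t,x_\varepsilon,u_\varepsilon)$. Differentiation in (A12) gives $\|\tilde\lambda_\varepsilon-\lambda_\varepsilon\|\le\varepsilon$. The function
$$R_\varepsilon=\Lambda_\varepsilon\cdot f+(K^*\tilde\lambda_\varepsilon)\cdot u-\tilde\lambda_\varepsilon\cdot x$$
satisfies (10) exactly along $(x_\varepsilon,u_\varepsilon)$.

*Variation of $u$.* Keep $y=y_\varepsilon$ and replace $u_\varepsilon$ by $v$ on a set $E\subset[t,t+\delta]$. Let $\beta$ be the change of the control. The contributions of the last two terms of $R_\varepsilon$ cancel after integration. Thus $\Lambda_\varepsilon\cdot w$ is the quantity $S(E)$ formed from $R_\varepsilon,x_\varepsilon,u_\varepsilon$.

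If $t$ is a Lebesgue point of $|x_\varepsilon|^2$, then, uniformly in $E$,
$$w=\int_0^Tf_x(s,x_\varepsilon,u_\varepsilon)\,K\beta(s)\,ds+O(\delta).$$
The integral is a compact operator applied to $\beta$, since $f_x(\cdot,x_\varepsilon,u_\varepsilon)$ is square integrable. Its norm on functions supported in $[t,t+\delta]$ therefore tends to zero, and $|w|^2=o(\delta)$. By (A12) and Lemma 2, for every characteristic and every $v$,
$$W_\varepsilon(t,v)\le\varepsilon\quad\text{for a.e. }t, \tag{A13}$$
where $W_\varepsilon$ is formed from $R_\varepsilon,x_\varepsilon,u_\varepsilon$.

*The limit $\varepsilon\to0$.* Choose a sequence along which $\Lambda_\varepsilon$ converges weakly to some $\Lambda$. We have $x_\varepsilon\to x^*$ and $f_x(\cdot,x_\varepsilon,u_\varepsilon)\to f_x(\cdot,x^*,u^*)$ in $L^2$. By dominated convergence, $\tilde\lambda_\varepsilon\to\Lambda\cdot f_x(\cdot,x^*,u^*)$ in $L^2$. Hence $\lambda_\varepsilon$ converges strongly to the same limit. It follows that $|\Lambda|=1$ and that (10) holds.

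Pass to a subsequence with $\sum\varepsilon<\infty$ along which $x_\varepsilon$, $\tilde\lambda_\varepsilon$ and $K^*\tilde\lambda_\varepsilon$ converge outside a Borel null set $N$. By the Borel–Cantelli lemma, we can enlarge $N$ so that $u_\varepsilon(t)=u^*(t)$ eventually for each $t\notin N$. None of these choices involves a characteristic.

Now fix a characteristic. By Fubini's theorem, almost every $t$ satisfies $t\notin N$ and $\bar\sigma(N-t)=0$. At such $t$, dominated convergence in (12) gives $W_\varepsilon(t,v)\to W(t,v)$. Apply (A13) to a countable dense set of $v$ and use continuity in $v$. This gives $W(t,v)\le0$ on $V$ for almost every $t$. Finally, $W(t,u^*(t))=0$, because in that case $d=0$. ∎

### Proof of Theorem 2

**(a) implies (b).** Bounded subsets of $L^\infty$ are weak\* metrizable. So there is a sequence $\xi_j$ such that $M_\phi(\xi_j+\omega)d\to0$, boundedly, for every test function $\phi$ and every $\omega$. Take test functions $\phi_i$ equal to one on $[-i,i]$. For each $i$, choose a band $[\xi_j,\xi_j+i]$ on which the mean values of $|M_{\phi_1}d|^2,\dots,|M_{\phi_i}d|^2$ are less than $1/i$. Lemma 1 yields a characteristic with $\sigma_d=0$.

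**(b) implies (c).** Take the multiplier of Theorem 1. For any characteristic, $[d]=(\operatorname{tr}\sigma_d(\mathbb R))^{1/2}$ is a seminorm bounded by $\mu|d|$. By (5) and (12), with $d=v-u^*(t)$,
$$|W(t,v)-D(t,0,v)|\le|D_z(t,0,v)|\,[d]+C[d]^2.$$
For each rational vector $d'$, choose a characteristic with $[d']=0$. For it, $[d]\le\mu|d-d'|$. Outside one null set, (13) holds for all these characteristics. Letting $d'\to d$ gives $D(t,0,v)\le0$, which is (14).

**(b) implies (d).** We first show that for any measurable $\Delta\subset[0,T]$, any $p\in(0,1)$ and any $d$, there are sets $E_i\subset\Delta$ with
$$1_{E_i}\to p1_\Delta\ \text{ weakly in }L^2,\qquad\big\|K\big((1_{E_i}-p1_\Delta)d\big)\big\|\to0. \tag{A14}$$
Use the construction of the needles with a characteristic for which $\sigma_d=0$. Then (A4) gives $\mathbb E\int_0^T|X|^2\le CL\kappa$.

For $\psi\in L^2$, the conditional variance of $\int\psi\varphi_rG^r\,ds$ is the grid mean of $|\widehat{\psi\varphi_r}|^2$. It tends to zero as $j_r\to\infty$, by the Riemann–Lebesgue lemma. We can therefore also make $\mathbb E|\int\psi(U_L-p)\,ds|^2$ arbitrarily small for finitely many prescribed $\psi$. Take first $\rho$ and then $\kappa$ small, use (A5), and select a suitable outcome. Letting the functions $\psi$ exhaust a dense sequence gives (A14).

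The supremum in (15) is approached by families $\gamma_t$ that are constant on the sets of a finite measurable partition and have finite supports. Suppose that on one set $\Delta$ of the partition the measure is not a unit mass. Write it as $p\gamma'+(1-p)\delta_v$, where $\gamma'$ has one atom fewer. Apply (A14) with $d=\int u\,d\gamma'-v$. Replace the measure by $\gamma'$ on $E_i$ and by $\delta_v$ on $\Delta\setminus E_i$.

By (A14), the states converge in $L^2$ and the criterion converges to its former value. The sum over the partition of the numbers of atoms, each reduced by one, has decreased. Finitely many such replacements give an ordinary control with arbitrarily small loss. The opposite inequality between the suprema is immediate.

**If (a) fails, then (c) and (d) fail.** Let (a) fail for a vector $d$ with $|d|=1$. The complex span of the Fourier transforms of test functions is dense in $L^1$. Hence there are finitely many test functions $\phi_i$ and a number $c_1>0$ such that
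$$\sum_i|M_{\phi_i}(\xi)d|^2\ge c_1\quad\text{for all }\xi.$$
By Plancherel's theorem and (A1), there is $\delta>0$ such that
$$\sum_i\|\phi_i\,(k*(\beta d))\|^2\ge\tfrac12c_1\|\beta\|^2$$
for all scalar $\beta$ supported in $[-\delta,\delta]$.

Choose $T>2\delta$ so large that all $\phi_i$ are supported in $[-T/2,T/2]$, and translate by $T/2$. We find $c_0>0$ such that $\|K(\beta d)\|^2\ge2c_0\|\beta\|^2$ for all $\beta$ supported in $\Delta=[T/2-\delta,T/2+\delta]$.

Take a smooth function $c\le c_0$ with $c(T/2)>0$ and $c\le-\mu^2$ outside $\Delta$. Consider the free problem
$$V=\{0,d,-d\},\qquad f_0=-|x|^2+c(t)|u|^2.$$
Every control satisfies
$$\|Ku\|^2\ge\tfrac12\|K(1_\Delta u)\|^2-\mu^2\|u-1_\Delta u\|^2\ge\int_0^Tc|u|^2dt.$$
Thus $u^*=0$ is optimal, with value zero.

Condition (10) forces $\lambda=0$, so $\lambda_0>0$. Then $R(t,0,d)-R(t,0,0)=\lambda_0c(t)>0$ near $T/2$, and (14) fails. In (15), take $\gamma_t=\frac12(\delta_d+\delta_{-d})$ where $c>0$, and $\gamma_t=\delta_0$ elsewhere. This gives a positive value, so (d) fails too. ∎

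### Proof of Theorem 3

The extension of $Q$ by zero is uniformly continuous. By (2), the functions whose supremum defines $P$ are uniformly bounded and equicontinuous. So $P$ is continuous, and countably many characteristics suffice to compute it. For $\beta=u-u^*$,
$$I(u)-I(u^*)=\int_0^T\big[H(t,u)-H(t,u^*)\big]dt+\frac12\int_0^T(K\beta)^TQ\,K\beta\,dt. \tag{A15}$$

*Necessity of (17).* Here $S(E)=I(u_E)-I(u^*)$. The stated inequality on short intervals therefore gives the hypothesis of Lemma 2 with $\varepsilon=\eta(\operatorname{diam}V)^2$. Apply the lemma to countably many characteristics and a countable dense set of $v$, and let $\eta\to0$. This proves (17).

*Sufficiency.* By (A15), both remaining assertions follow from the claim that, for every $\eta>0$,
$$\int(k*\beta)^TQ\,(k*\beta)\,dt\le\int\big(P(t)+\eta\big)\beta^2dt \tag{A16}$$
whenever $\beta$ is supported in a sufficiently short subinterval of $[0,T]$.

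By compactness and continuity of $P$, it is enough to prove this near a fixed point $t_0$, with $P(t_0)$ in place of $P(t)$. Translate $t_0$ to zero and let $\beta$ be supported in $[-\delta,\delta]$. We may assume that $Q$ is smooth with compact support, since a uniformly small change of $Q$ changes both $P$ and the norm of the quadratic form by a small amount.

Choose a test function $\chi$ equal to one on the support of $Q$, and put
$$q(\xi)=\operatorname{Re}\sum_{i,i'}\big(M_{Q_{ii'}}(\xi)\big)_i\,\overline{\big(M_\chi(\xi)\big)_{i'}}.$$
This function is bounded. By (A1) and Plancherel's theorem, the left side of (A16) equals
$$\frac1{2\pi}\int q\,|\hat\beta|^2d\xi+O(\delta)\|\beta\|^2.$$

There is $\ell>0$ such that the mean value of $q$ over every band of length $\ell$ is at most $P(0)+\eta/2$. Otherwise Lemma 1 would produce a characteristic with $\int\operatorname{tr}[Q\,d\sigma_1]>P(0)$.

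The support condition gives $\|\hat\beta(\cdot-\omega)-\hat\beta\|\le\delta|\omega|\|\hat\beta\|$. Replacing $q(\xi)$ by its mean value over $[\xi,\xi+\ell]$ therefore changes the last integral by $O(\delta\ell)\|\beta\|^2$. The left side of (A16) is thus at most
$$\big(P(0)+\eta/2+O(\delta)+O(\delta\ell)\big)\|\beta\|^2,$$
and (A16) follows for small $\delta$. ∎
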